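# Noisy Quantum Reservoir Computers with Few Resets are Classically Simulable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum reservoir computers are attractive because $n$ qubits offer a latent space of dimension $4^n$. We show that under noise the relevant resource is instead the number $k$ of qubits that are reset, loaded or measured in each time step. For any constant depolarizing rate, any gates, any connectivity and any running time, the state of the reservoir lies within $\varepsilon$ of the span of $2^{O(k)}\mathrm{poly}(1/\varepsilon)$ Pauli operators, a number independent of $n$. We then give a classical algorithm that samples the complete output of $T$ steps, including mid-circuit measurements and feedback, in time $2^{O(k)}\mathrm{poly}(n,T,1/\varepsilon)$. The reservoir may start maximally mixed, or in any state followed by a washout period. The algorithm extends to weakly non-unital gates and to analog reservoirs with noisy couplings. Hence a superpolynomial quantum advantage requires more than $O(\log n)$ resets per step. Below that rate, whatever a trained observable can learn from the reservoir can be learned classically in polynomial time.

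## I. Introduction

A reservoir computer feeds a time series into a fixed dynamical system and trains only the readout [1]. In a quantum reservoir [2], the data are written onto a few qubits and then spread by interactions through a much larger register. The hope is that the exponentially many observables of this register supply features that no classical machine can compute.

Polloreno [3] argued that noise puts such a latent space out of reach, so that a physical reservoir supports only a polynomial amount of learning regardless of post-processing. That argument rests on heuristic tail estimates. Its conclusion also cannot follow from locality and noise alone, since a fault-tolerant quantum computer is a noisy local system. One therefore wants to know which resource separates the two cases, and whether a reservoir lacking it can outperform a classical computer.

We show that this resource is the reset rate. We assume that every qubit is depolarized with probability $\gamma$ in each step, and that at most $k$ qubits per step undergo a non-unital operation, such as a reset or a recorded measurement. The remaining qubits undergo arbitrary unital gates of bounded size. We assume no randomness, anticoncentration or geometry, and $\gamma$ may lie far below the fault-tolerance threshold.

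Theorem IV.4 determines the size of the accessible latent space. Up to error $\delta$, the state is supported on a set $\mathcal S$ of Pauli strings that depends only on the wiring, with

$$\log|\mathcal S|=O\!\left(\frac{k}{\gamma^2}+\frac{\log(1/\delta)}{\gamma}\right).$$

Both terms are optimal. Theorem V.2, our main result, samples the output of the reservoir to total variation error $\varepsilon$ in classical time

$$\left(2^k nT/\varepsilon\right)^{O(1/\gamma^2)}.$$

It applies to every noisy circuit with this reset budget, whether or not the circuit is used for learning. Section VI deduces the conclusion sought in [3], both for the information processing capacity and for agnostic learning.

Resets create two difficulties. They amplify the Hilbert–Schmidt norm on which Pauli-path methods rely, and they can sustain a signal for exponentially many steps by error correction. We handle both by cutting the circuit along a curved surface in space-time. Before this surface the noise keeps the norm bounded, and after it there are no resets and few Pauli paths. The algorithm then fits the whole trajectory by least squares, which prevents truncation errors from compounding.

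## II. Background

The information processing capacity (IPC) was introduced in [4] and analyzed under sampling noise in [3, 5]. Limits on quantum reservoirs are known for scrambling dynamics [6] and Clifford dynamics [7]. The closest work is by Baumann, Stein and Linnhoff-Popien [8]. They bound the purity of a reservoir with $k$ fresh qubits per step, and show that without feedback its longest possible memory is $2^{\Theta(k)}$ steps. Our Lemmas III.2 and III.3 are versions of their estimates. Their results concern how long a reservoir remembers, and leave open what it can compute in that time.

Without resets, noisy circuits become trivial after logarithmic depth [9]. Non-unital noise on all qubits can restore universality [10]. Fourier and Pauli-path algorithms cover anticoncentrated IQP circuits [11] and random circuits [12], including expectation values under non-unital noise [13]. Schuster, Yin, Gao and Yao [14] treat arbitrary noisy unitary circuits on most inputs or on highly mixed inputs; see also [15]. Worst-case samplers are known on lattices, for unital circuits beyond a constant depth [16] and for strong reset noise [17]. To our knowledge, no earlier polynomial-time algorithm covers arbitrary gates with repeated resets at weak noise.

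Two direct combinations of these tools fall short. Keeping every Pauli string of low weight costs $n^{O(k+\log(1/\varepsilon))}$. Restarting the simulation one memory depth in the past puts that depth, which is exponential in $k$, into the exponent.

We use the normalized trace $\tau=2^{-n}\mathrm{Tr}$ and the norms $\|X\|_p=(\tau|X|^p)^{1/p}$. A state $\rho$ is represented by its *density* $f=2^n\rho$. Pauli strings are orthonormal for $\tau$, the coefficient of $P$ in $f$ is $\mathrm{Tr}(P\rho)$, and $\|f-f'\|_1=\mathrm{Tr}|\rho-\rho'|$. Let $\mathcal D_z$ multiply each Pauli string of weight $w$ by $z^w$. The noise is $\mathcal D=\mathcal D_\eta$, where $\eta=1-\gamma\in(0,1)$. We use four known facts.

1. Unital channels are contractions in every $p$-norm with $p\ge1$. A completely positive, trace-nonincreasing map $\Lambda$ acting on at most $k$ of the qubits obeys $\|\Lambda X\|_p\le2^{k(1-1/p)}\|X\|_p$. Both statements follow by interpolating between $p=1$ and $p=\infty$, using $\Lambda(I)\le2^kI$.
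2. *Hypercontractivity* [18]. If $1<p\le q$ and $\eta^2\le(p-1)/(q-1)$, then $\|\mathcal DX\|_q\le\|X\|_p$.
3. *Reverse hypercontractivity.* For $G,G'\ge0$ we have $\tau(G'\,\mathcal DG)\ge\|G'\|_\gamma\|G\|_\gamma$ [19]. For diagonal $G\ge0$ we have $\|\mathcal DG\|_q\ge\|G\|_p$ whenever $q<p<1$ and $\eta^2\le(1-p)/(1-q)$ [20].
4. By Hölder's inequality, every density satisfies $\tau(G^\gamma)\ge\|G\|_2^{-2}$.

## III. Reservoir Computers

As in [3], we describe physical dynamics by gates of bounded size $b$. Constants denoted $C$ depend only on $b$, and $k\ge1$ throughout.

**Definition III.1.** An *$(n,k)$-reservoir* has $n$ qubits, initially maximally mixed. Each time step has three parts.

1. The qubits are partitioned into one *port* of at most $k$ qubits and *blocks* of at most $b$ qubits.
2. An arbitrary quantum instrument with at most $2^k$ outcomes acts on the port. An arbitrary unital channel acts on each block.
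3. The noise $\mathcal D$ acts on all qubits.

A classical controller chooses the partition and the operations from the inputs and the earlier outcomes. The sequence of partitions is the *wiring*, and the sequence of outcomes $r_1,r_2,\dots$ is the *record*. After $T$ steps all qubits are measured in the computational basis.

This includes gate-based versions of the input-injection scheme of [2] and the measure-and-reset scheme of [21]. Classical stochastic reservoirs are the diagonal case, with doubly stochastic gates on the blocks. A randomized controller is handled by fixing its coins.

For a given record, let $\Phi_t$ be the completely positive map of step $t$, including the noise. Let $p_t$ be the probability of $r_1,\dots,r_t$, and let $f_t$ be the conditional density. Then

$$p_tf_t=\Phi_t\cdots\Phi_1I.$$

**Lemma III.2.** Every Hermitian $X$ satisfies $\|\mathcal DX\|_2\le\|X\|_1^{\gamma}\,\|X\|_2^{1-\gamma}$.

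*Proof.* Fact 2 and Hölder's inequality give $\|\mathcal DX\|_2\le\|X\|_{1+\eta^2}\le\|X\|_1^{\kappa}\|X\|_2^{1-\kappa}$, where $\kappa=(1-\eta^2)/(1+\eta^2)$. Now use $\kappa\ge\gamma$ and $\|X\|_1\le\|X\|_2$. ∎

The maximally mixed start charges every initialization to the budget $k$. In reservoir computing it costs no generality, because the outputs of an initial washout period are discarded.

**Lemma III.3** (after [8]). Suppose that the outcomes of the first $t_0$ steps are neither output nor fed back, where

$$t_0=\gamma^{-1}\ln n+2^{Ck/\gamma^2}\ln(2/\varepsilon).$$

Then any two initial states lead to densities within $\varepsilon$ in $1$-norm after these steps.

We include a proof in Appendix A. Our simulation results therefore hold for every initial state after washout.

## IV. Noisy Reservoirs have a Small Latent Space

Fix a time $t$ and a record with $p_s\ge\beta p_{s-1}$ for all $s\le t$, where $0<\beta\le1$. If no outcomes are recorded, take $\beta=1$. Divide the port map of step $s$ by $p_s/p_{s-1}$, so that the first $s$ steps produce $f_s$. By Fact 1, each rescaled port map increases the $2$-norm by a factor of at most

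$$L=2^{k/2}/\beta.$$

View the circuit as a graph whose vertices are the ports and blocks of steps $1,\dots,t$. Each qubit leaving a vertex is a *wire*, which carries one application of the noise. The wires of step $t$ end at the output.

A vertex $v$ in step $s$ has *age* $a(v)=t-s$. Let $d(v)$ be its distance to the nearest port, where paths may run both forward and backward in time. Set $d(v)=\infty$ if there is no such path. Define

$$h(v)=a(v)-d(v),\qquad B_j=\{v:h(v)\ge2j\},\qquad j=0,1,2,\dots$$

Along a wire $v\to w$ the age drops by one and the distance changes by at most one. Hence $h(w)\le h(v)\le h(w)+2$. Together with the definitions, this gives three properties.

- (a) $B_j$ contains every predecessor of each of its vertices.
- (b) Every vertex of $B_j$ has age at least $2j$, and every port of age at least $2j$ lies in $B_j$.
- (c) For $j\ge1$, every wire leaving $B_j$ ends in $B_{j-1}$.

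By (a), we may run the part of the circuit in $B_j$ first. Let $F_j$ be the result of applying to $I$ the operations in $B_j$, together with the noise on the wires that have both ends in $B_j$.

**Lemma IV.1.** $\|F_0\|_2\le L^{2/\gamma}$.

*Proof.* For $2j\ge t$ we have $F_j=I$. For smaller $j$, property (b) shows that $f_{t-2j}$ is obtained from $F_j$ by trace-preserving maps. Since $F_j\ge0$, we have $\|F_j\|_1=1$ for all $j$.

Let $j\ge1$. Each qubit touched by $B_j$ has exactly one wire leaving $B_j$. By (c), the noise on that wire is included in $F_{j-1}$. On untouched qubits $F_j$ is the identity, which the noise fixes. Thus

$$F_{j-1}=\mathcal E_j\,\mathcal D F_j,$$

where $\mathcal E_j$ consists of unital channels and at most two port maps, of ages $2j-2$ and $2j-1$. Lemma III.2 gives $\|F_{j-1}\|_2\le L^2\|F_j\|_2^{1-\gamma}$. The claim follows by downward induction. ∎

Every port lies in $B_0$, so the rest of the circuit is unital. Call a wire *late* if it does not have both ends in $B_0$. A late wire that starts in $B_0$ is a *source*, and its age is that of its starting vertex.

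Replace the noise on every late wire by $\mathcal D_z$, with $z\in\mathbb C$. The output becomes a polynomial

$$G(z)=\sum_{w\ge0}z^wG_w,\qquad G(\eta)=f_t.$$

**Lemma IV.2.** For every $W\ge0$,

$$\Big\|f_t-\sum_{w\le W}\eta^wG_w\Big\|_2\le\gamma^{-1/2}\,\eta^W L^{2/\gamma}.$$

*Proof.* For $|z|=1$ the map $\mathcal D_z$ preserves the $2$-norm, so $\|G(z)\|_2\le\|F_0\|_2$. Parseval's identity on the unit circle gives $\sum_w\|G_w\|_2^2\le\|F_0\|_2^2$. Apply the Cauchy–Schwarz inequality, Lemma IV.1 and the bound $\sum_{w>W}\eta^{2w}\le\eta^{2W}/\gamma$. ∎

It remains to count the Pauli strings in the retained terms. We use Pauli paths, as in [12]. The choice of $B_0$ ties each path to a recent port, which removes $n$ and $t$ from the count.

**Lemma IV.3.** The operators $G_w$ with $w\le W$ lie in the span of a set of at most $e^{2k}(96eb^2)^W$ Pauli strings. This set depends only on $W$ and the wiring. It can be listed in time polynomial in $n$, $t$ and the stated bound.

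*Proof.* Expand in the Pauli basis on every late wire, and call a wire active if its label is not $I$. Then $G_w$ is a sum over labellings with $w$ active wires. Each labelling contributes a multiple of the string on the output wires.

A unital channel fixes $I$ and preserves tracelessness. So in a labelling that contributes, a vertex outside $B_0$ has an active incoming wire if and only if it has an active outgoing wire.

Call two late wires adjacent if they share a vertex outside $B_0$, and consider a connected component of $m$ active wires. Following active wires backward must lead to a source, because the initial density is $I$. Following them forward from a source of age $a$ leads to the output through $a+1$ wires. The component therefore contains a source of age less than $m$.

Define a *cluster* of size $m$ to be a connected set of $m$ late wires, labelled by $X$, $Y$ or $Z$, that contains a source of age less than $m$. Every contributing labelling is a disjoint union of clusters.

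To count clusters, let such a source start at $v$. Since $v\in B_0$,

$$d(v)\le a(v)\le m-1.$$

The source is therefore the last wire of a walk of length at most $m$ that starts at a port of age at most $2m-2$ and passes only through blocks. There are at most $2^m$ such ports, and at most $2k(2b)^m$ such walks from each.

Each late wire is adjacent to at most $4b$ others, so it lies in at most $(4eb)^m$ connected sets of size $m$ [22]. Including the $3^m$ labels, there are at most $2k(48eb^2)^m$ clusters of size $m$.

Put $\lambda=1/(96eb^2)$. The number of collections of clusters with total size at most $W$ is at most

$$\lambda^{-W}\prod_{\text{clusters }c}\big(1+\lambda^{|c|}\big)\le\lambda^{-W}\exp\Big(2k\sum_{m\ge1}2^{-m}\Big)=e^{2k}\lambda^{-W}.$$

We take the output strings of the disjoint collections. To list them, grow connected sets one wire at a time from the sources of age less than $W$, and then join disjoint clusters one at a time. The same counts bound the work. ∎

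**Theorem IV.4.** Consider an $(n,k)$-reservoir at any time $t$, along a record whose outcomes all have conditional probability at least $\beta$. Let $\rho_t$ be its state. For $0<\delta<1$ there is a set $\mathcal S$ of Pauli strings such that

$$\sum_{P\notin\mathcal S}\mathrm{Tr}(P\rho_t)^2\le\delta^2,\qquad \ln|\mathcal S|\le C\left(\frac{k+\ln(1/\beta)}{\gamma^2}+\frac{\ln(1/\delta)}{\gamma}\right).$$

The set depends on the wiring but not on the gates. It can be listed in time polynomial in $n$, $t$ and the bound on $|\mathcal S|$.

*Proof.* Take $W=\gamma^{-1}\ln(L^{2/\gamma}\gamma^{-1/2}\delta^{-1})$ in Lemmas IV.2 and IV.3. Then $f_t$ is within $\delta$ of the span of $\mathcal S$ in $2$-norm. ∎

Since $\|\cdot\|_1\le\|\cdot\|_2$, the truncated state is also within $\delta$ in trace norm. It therefore reproduces every measurement, including global ones.

## V. Noisy Reservoirs are Classically Simulable

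Theorem IV.4 controls the truncation of the true state. It does not control repeated truncation of an approximate state, because a Pauli projection need not contract the trace norm. We instead minimize the residual of the equations of motion over all past times at once, a method familiar from model reduction [23].

Conditioning on later outcomes could still amplify an early residual. The next lemma limits this effect. For $s\le t$, define

$$M_{s,t}=\Phi_{s+1}^\dagger\cdots\Phi_t^\dagger I\ge0,\qquad M_{t,t}=I.$$

**Lemma V.1.** For every fixed $r_1,\dots,r_s$,

$$\sum_{r_{s+1},\dots,r_t}\|M_{s,t}\|_2\le4^{k/\gamma}.$$

*Proof.* We use downward induction on $s$, the case $s=t$ being trivial. Fix $r_{s+1}$ as well. As the later outcomes vary, the positive operators $M_{s+1,t}$ sum to $I$, so their $1$-norms sum to one. Lemma III.2 and Hölder's inequality give

$$\sum\|\mathcal DM_{s+1,t}\|_2\le\Big(\sum\|M_{s+1,t}\|_2\Big)^{1-\gamma}\le4^{k/\gamma-k}.$$

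The adjoints of the gates and the port map contribute a factor of at most $2^{k/2}$. Summing over $r_{s+1}$ contributes a factor of at most $2^k$. ∎

We take $\gamma$ to be rational and the operations to be given by rational matrices in the Pauli basis. Running times omit a polynomial factor in their bit length, and the time spent by the controller.

**Theorem V.2.** For $0<\varepsilon<1$, a classical algorithm samples the record and the final $n$-bit measurement of any $(n,k)$-reservoir, to total variation distance $\varepsilon$, in time

$$(2^knT/\varepsilon)^{C/\gamma^2}.$$

It outputs each outcome before reading the next input. If there are no recorded outcomes, it also computes deterministically a Pauli expansion $g_T$ with $\|g_T-f_T\|_1\le\varepsilon$.

*Proof.* Set

$$\beta=\frac{\varepsilon}{8T2^k},\qquad K=\frac{8T^24^{k/\gamma}}{\varepsilon},\qquad \xi=\frac{\beta\varepsilon}{8nT},\qquad \delta=\frac{\xi}{8KLT},$$

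where $L=2^{k/2}/\beta$ as before.

*Good records.* Call a record good if, for all $1\le s\le t\le T$,

$$p_t\ge\beta p_{t-1}\qquad\text{and}\qquad p_s\|M_{s,t}\|_2\le Kp_t.$$

The first condition fails with probability at most $T2^k\beta=\varepsilon/8$. For fixed $s$ and $t$, Lemma V.1 shows that the second fails with probability at most

$$K^{-1}\sum_{r_1,\dots,r_t}p_s\|M_{s,t}\|_2\le4^{k/\gamma}/K.$$

So the true record is good with probability at least $1-\varepsilon/4$.

*The algorithm.* Suppose that $r_1,\dots,r_t$ have been generated. Let $\tilde p_s$ be the probability with which the algorithm generated the first $s$ of them. Let $\omega_s$ be a power of two within a factor $\sqrt2$ of $\max(\tilde p_s,\beta^T)$. Let $\mathcal S_s$ be the set that Theorem IV.4 assigns to the wiring of the first $s$ steps, with parameters $\beta$ and $\delta$.

With $g_0=I$, minimize

$$\sum_{s=1}^t\omega_s^{-2}\,\|g_s-\Phi_sg_{s-1}\|_2^2\qquad\text{over }g_s\in\mathrm{span}_{\mathbb R}\,\mathcal S_s.\tag{1}$$

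For each possible next outcome compute the weight $\tau(\Phi_{t+1}g_t)$. Replace negative weights by zero, normalize, and sample $r_{t+1}$. If no weight is positive, choose arbitrarily.

After step $T$, solve (1) once more. Sample the final bits one at a time by the same rule, using the marginals of the diagonal of $g_T$ as weights, as in [11].

*Accuracy of the fit.* Fix a good record, and suppose that $\omega_s/p_s\in[1/2,2]$ for all $s\le t$. One candidate in (1) takes $g_s$ to be the orthogonal projection of $p_sf_s$ onto the span of $\mathcal S_s$. By Theorem IV.4, its $s$th residual has $2$-norm at most

$$p_s\delta+2^{k/2}p_{s-1}\delta\le2Lp_s\delta\le4L\omega_s\delta.$$

The minimum of (1) is therefore at most $t(4L\delta)^2$. By the Cauchy–Schwarz inequality, the residuals $E_s=g_s-\Phi_sg_{s-1}$ of the minimizer satisfy

$$\sum_{s\le t}\|E_s\|_2/p_s\le8Lt\delta.$$

Now $g_t-p_tf_t=\sum_s\Phi_t\cdots\Phi_{s+1}E_s$. Splitting each $E_s$ into its positive and negative parts gives

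$$\|g_t-p_tf_t\|_1\le\sum_s\tau(M_{s,t}|E_s|)\le\sum_s\|M_{s,t}\|_2\|E_s\|_2\le8KLt\delta\,p_t\le\xi p_t.\tag{2}$$

*Accuracy of the samples.* Let $\pi(w)$ be the distribution that our rule produces from a real weight vector $w$. For any nonnegative vector $v$,

$$\big\|\,\|v\|_{\ell^1}\pi(w)-v\,\big\|_{\ell^1}\le2\|w-v\|_{\ell^1}.\tag{3}$$

Indeed, the positive part of $w$ is within $\|w-v\|_{\ell^1}$ of both $v$ and $\|v\|_{\ell^1}\pi(w)$.

By (2) and (3), the distribution used for $r_{t+1}$ is within $2\xi$ of the true conditional distribution in $\ell^1$. Along a good record the true conditional probability is at least $\beta$. Its relative error is therefore at most $2\xi/\beta\le\varepsilon/(4T)$. By induction on $t$,

$$1-\varepsilon/4\le\tilde p_t/p_t\le e^{\varepsilon/4}.$$

Since $p_t\ge\beta^T$, this also maintains the hypothesis $\omega_t/p_t\in[1/2,2]$.

For each final bit, sum (3) over the values of the preceding bits and use (2). The total variation error of that bit's conditional distribution, averaged over the true preceding bits, is at most $\xi$. The final string thus has error at most $n\xi\le\varepsilon/8$. Adding the probability of bad records and the error on good records gives a total of at most $5\varepsilon/8$.

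*Running time.* Problem (1) is a linear least-squares problem with $\sum_s|\mathcal S_s|$ unknowns. Its coefficients are built from $\tau(Q\,\Phi_sP)$ and $\tau((\Phi_sQ)(\Phi_sP))$ for Pauli strings $P,Q$. These factor over the blocks and the port, so each costs $2^{O(k)}\mathrm{poly}(n)$. The weights $\omega_s$ have polynomial bit length, and the problem can be solved exactly. Each marginal of $g_T$ is a sum of at most $|\mathcal S_T|$ explicit terms. Finally, Theorem IV.4 gives

$$\ln|\mathcal S_s|=O\big((k+\ln(nT/\varepsilon))/\gamma^2\big).$$

With no recorded outcomes there is only one record, which is good. The last assertion then follows from (2). ∎

The non-unital operations need not be concentrated on a few qubits. Write $\Omega_A$ for the channel that completely depolarizes a set $A$ of qubits.

**Corollary V.3.** Allow arbitrary channels $\Psi$ on the blocks, and suppose that in each step

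$$\sum_{\text{blocks}}\|\Psi(I)-I\|_\infty\le\nu.$$

For fixed $\gamma$ and $b$, the output can be sampled to error $\varepsilon$ in time $(2^{k+\nu}nT/\varepsilon)^{O(1)}$.

*Proof.* Split the noise into two weaker depolarizing channels, and absorb the first into the preceding operations. This does not increase $\nu$. For the gate $\Psi$ on a block $A$, it makes $\Psi-c\,\Omega_A$ completely positive, where $c>0$ is a constant.

Put $Y=\Psi(I)-I$ and $\alpha=\|Y\|_\infty/c$, and suppose that $0<\alpha<1$. The map $\Psi_s(X)=\Psi(X)+s\,\tau(X)Y$ is a channel for $|s|\le1/\alpha$, and $\Psi_{-1}$ is unital. Moreover,

$$\Psi=(1-\alpha)\Psi_{-1}+\alpha\,\Psi_{1/\alpha-1}.$$

Draw each gate independently from this mixture, and add its block to the port when the second term is drawn. If $\alpha\ge1$, always add the block to the port.

The expected number of added blocks in a step is at most $\nu/c$. By a Chernoff bound, the number exceeds $2\nu/c+\ln(2T/\varepsilon)$ with probability at most $\varepsilon/(2T)$. Abort if this happens, and apply Theorem V.2 with error $\varepsilon/2$. ∎

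The method also covers analog dynamics, provided that each coupling carries noise in proportion to its strength.

**Theorem V.4.** Let the port be a fixed set of $k$ qubits, operated at integer times. Between port operations, let the reservoir evolve under the generator

$$\mathcal L=\sum_{i<j}\Big(-\mathrm i[H_{ij},\cdot\,]+\gamma J_{ij}(\Omega_{ij}-\mathrm{id})\Big)+\gamma\sum_i(\Omega_i-\mathrm{id}).$$

Here $H_{ij}$ acts on qubits $i$ and $j$, $\|H_{ij}\|_\infty\le J_{ij}=J_{ji}$, and $\sum_jJ_{ij}\le J$ for every $i$. For fixed $\gamma$ and $J$, the output up to time $T$ can be sampled to error $\varepsilon$ in time $(2^knT/\varepsilon)^{O(1)}$.

The couplings may be all-to-all, and local fields may be included in the $H_{ij}$. The proof is in Appendix B.

## VI. Connections to Learning Theory

We now return to the two questions studied in [3]. In this section no outcomes are recorded. We write $\rho(u)$ and $f(u)$ for the final state and density under the input sequence $u$. An overline denotes the average over an arbitrary input distribution.

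### A. An upper bound on the capacity

Let $\pi_x(u)$ be the probability of the output string $x$. When all $2^n$ strings are used as features, the single-shot capacity is [3, 5]

$$\mathrm{IPC}=\sum_x\overline{\pi_x^2}\,\big/\,\overline{\pi_x}.$$

**Theorem VI.1.** Every $(n,k)$-reservoir has $\mathrm{IPC}\le2^{4k/\gamma^2}$.

*Proof.* Put $q=2+1/\gamma$ and $q_j=1+(q-1)\eta^{2j}$. Applying Facts 1 and 2 backward in time with these exponents gives

$$\log_2\|f(u)\|_q\le k\sum_{j\ge1}(1-1/q_j)\le k(q-1)/\gamma\le2k/\gamma^2.$$

Let $\phi=2^n\pi_x(u)$ be the diagonal of $f(u)$, and let $\mathbb E$ average over uniform $x$. Jensen's and Hölder's inequalities give

$$\mathrm{IPC}=\mathbb E\,\frac{\overline{\phi^2}}{\overline\phi}\le\mathbb E\left(\frac{\overline{\phi^q}}{\overline\phi}\right)^{\frac1{q-1}}\le\Big(\mathbb E\,\overline{\phi^q}\Big)^{\frac1{q-1}}\Big(\mathbb E\,\overline\phi^{\,-\gamma}\Big)^{\frac{q-2}{q-1}}.$$

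The first factor is at most $2^{3k/\gamma^2}$, since $q/(q-1)\le3/2$.

For the second, write $\overline\phi=\mathcal D\psi$, where $\psi$ is the averaged diagonal just before the last noise layer. Iterating Lemma III.2 and Fact 1 gives $\|\psi\|_2^2\le2^{k/\gamma}$. Since $\eta^2\le(1-\gamma)/(1+\gamma)$, Facts 3 and 4 yield

$$\mathbb E\,\overline\phi^{\,-\gamma}\le1/\mathbb E\,\psi^\gamma\le2^{k/\gamma}.\qquad∎$$

The capacity is thus bounded by a constant for fixed $k$, and is polynomial for $k=O(\log n)$. Some restriction on $k$ is necessary, since loading $k$ independent uniform input bits already gives capacity $(1+\eta^2)^k$.

### B. Agnostic learning without the reservoir

Consider the class of all bounded readouts,

$$\mathcal F=\{u\mapsto\mathrm{Tr}(O\rho(u)):0\le O\le I\}.$$

The observable $O$ may take exponential time to describe or measure. For a distribution of labelled examples $(u,y)$ with $y\in[0,1]$, write $\mathrm{er}(\hat y)=\mathbb E|\hat y(u)-y|$.

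**Corollary VI.2.** Given the description of an $(n,k)$-reservoir and examples from any distribution, a classical algorithm finds a predictor $\hat y$ whose expected error is at most $\inf_{F\in\mathcal F}\mathrm{er}(F)+\varepsilon$. Training and prediction take time $(2^knT/\varepsilon)^{C/\gamma^2}$.

*Proof.* Theorem V.2 computes a Pauli expansion $g(u)$ with $\|g(u)-f(u)\|_1\le\varepsilon/2$. Let $N$ bound its number of terms. Each coefficient has modulus at most $2$, so $\|g(u)\|_2\le2\sqrt N$.

Every member of $\mathcal F$ is uniformly within $\varepsilon/2$ of a function $u\mapsto\tau(O\,g(u))$ with $\|O\|_2\le1$. Minimizing the absolute loss over this unit ball is a convex problem with Lipschitz constant $2\sqrt N$. Projected stochastic gradient descent reaches expected excess error $\varepsilon/2$ from $\lceil16N/\varepsilon^2\rceil$ examples [24]. Each update adds at most $N$ Pauli terms, so the iterates have polynomial size. ∎

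## VII. Discussion

### A. Optimality of the dimension bound

Neither term in Theorem IV.4 can be improved by more than a constant factor.

**Proposition VII.1.** Let $b=2$, $\beta=1$ and $\gamma,\delta\le1/2$. Suppose that $\mathcal S$ must achieve error $\delta$ for all choices of gates on a given wiring. There is a wiring that forces

$$\log_2|\mathcal S|\ge\frac{\ln(1/\delta)}{2\gamma}-2.$$

There is also a wiring that forces $\log_2|\mathcal S|\ge m\lfloor km/257\rfloor$, where $m=\lfloor1/\gamma\rfloor$.

*Proof.* Reset a qubit and pass it through a binary tree of depth $\ell$ in which each gate is either the identity or a swap. It can arrive at any of $2^\ell$ positions, with polarization $\eta^{\ell+1}$. If $\eta^{\ell+1}>\delta$, then $\mathcal S$ must contain the operator $Z$ at each position. Since $\ln(1/\eta)\le2\gamma$, this proves the first claim.

For the second, reset $k$ new qubits in each of $m$ steps, give each its own tree of depth $m$, and stop at time $2m$. The density is

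$$\prod_{j\le km}(I+\theta_jZ_{x_j}),\qquad\theta_j\ge\eta^{2m}\ge1/16,$$

where $x_j$ is the position chosen in tree $j$. If a string is drawn with probability proportional to its squared coefficient, each factor $Z_{x_j}$ appears independently with probability at least $1/257$. So strings of weight at least $w=\lfloor km/257\rfloor$ carry at least half of the squared norm, which is at least one.

The set $\mathcal S$ must therefore contain such a string for every routing. Any one of them occurs in a fraction at most $2^{-mw}$ of the routings. ∎

### B. The role of the reset rate

The exponential dependence of the running time on $k$ is unlikely to be avoidable. Below a constant noise threshold, constant-overhead fault tolerance [25] runs any polynomial-size circuit on $\Omega(k)$ logical qubits using $k$ physical qubits and a classical controller. All of these can be placed in the port. An algorithm running in time $2^{o(k)}\mathrm{poly}(n,T)$ on such circuits would simulate general quantum circuits in time subexponential in their width. A noisy device with $k$ resets per step can thus do the work of $\Omega(k)$ ideal qubits, and adding further noisy qubits never raises its simulation cost beyond $2^{O(k)}$ times a polynomial.

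### C. Scope

The exponent $C/\gamma^2$ is large at low noise. Our results concern asymptotic scaling, and do not exclude polynomial advantages or useful devices of moderate size. They also do not cover computations on $n$ freshly prepared qubits whose results are read out or fed back before washout.

Constant-strength amplitude damping on every qubit gives $\nu=\Theta(n)$ in Corollary V.3, consistent with the universality found in [10]. For Hamiltonian dynamics with only single-qubit noise, the analogue of Theorem V.4 remains open.

## VIII. Conclusion

Under depolarizing noise, the exponential cost of a quantum reservoir is governed by the number of qubits it resets per step. This number bounds the accessible latent space and the information processing capacity independently of the size of the register. It also sets the only exponential factor in the cost of classical simulation, for arbitrary gates, connectivity and feedback. A reservoir design that seeks a superpolynomial advantage must therefore scale its entropy removal faster than the logarithm of its size.

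## Appendix A: Washout and Proof of Lemma III.3

The argument follows [8]. Let $X_t$ be the difference of the two densities just before the noise of step $t$. Put

$$x_t=\|X_t\|_1,\qquad y_t=\|X_t\|_2,\qquad R=2^{(k/2+1)/\gamma},\qquad V_t=\max(y_t,Rx_t).$$

We have $x_{t+1}\le x_t$. Lemma III.2 gives $y_{t+1}\le2^{k/2}x_t^\gamma y_t^{1-\gamma}\le V_t/2$. If $y_t\ge2Rx_t$, it follows that $V_{t+1}\le V_t/2$.

Otherwise write $X_t=\tfrac12x_t(G_+-G_-)$, where $G_\pm$ are densities with orthogonal supports. Then $\|G_\pm\|_2\le4R$. If $\Pi$ projects onto the positive part of $\mathcal DX_t$, we have

$$\|\mathcal DX_t\|_1=x_t\big[1-\tau((I-\Pi)\,\mathcal DG_+)-\tau(\Pi\,\mathcal DG_-)\big].$$

One of $\Pi$ and $I-\Pi$ has normalized trace at least $1/2$. By Facts 3 and 4, the corresponding subtracted term is at least $c=(32R^2)^{-1/\gamma}$. Thus $V_{t+1}\le(1-c)V_t$ in both cases.

For each of the two densities separately, the base-two logarithm of the $2$-norm obeys $\ell_{t+1}\le k/2+(1-\gamma)\ell_t$, with $\ell_1\le n/2$. After $1+\lceil\gamma^{-1}\ln n\rceil$ steps both norms are at most $R$, so $V_t\le2R$. A further $\lceil c^{-1}\ln(2/\varepsilon)\rceil$ steps give $x_t\le\varepsilon$. ∎

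## Appendix B: Analog Reservoirs and Proof of Theorem V.4

*Reduction to a random circuit.* Put $\theta=\gamma/64$ and $\mu=1-\theta\gamma$. For a pair with $J_{ij}>0$, put $A=H_{ij}/J_{ij}$ and $V=\sqrt\mu\,I-\mathrm i\theta A/\sqrt\mu$. The term of $\mathcal L$ belonging to this pair equals $(J_{ij}/\theta)(\Psi-\mathrm{id})$, where

$$\Psi(X)=VXV^\dagger+\theta\gamma\,\Omega_{ij}(X)-\frac{\theta^2}{\mu}AXA.$$

We have $16\,\Omega_{ij}(X)=\sum_PPXP$, summed over two-qubit Pauli strings. The Pauli coefficients of $A$ have squared sum at most one, so $X\mapsto16\,\Omega_{ij}(X)-AXA$ is completely positive. Hence $\Psi-\tfrac12\theta\gamma\,\Omega_{ij}$ is completely positive, and $\Psi$ is a unital channel. By continuity, so is $\mathcal D_\zeta^{-1}\Psi\mathcal D_\zeta^{-1}$ for all $\zeta<1$ sufficiently close to one, uniformly in $A$.

The evolution is therefore exactly the average of a process in which each pair *fires* its gate $\Psi$ at Poisson rate $J_{ij}/\theta$, with single-qubit noise acting between firings. Divide each unit of time into slabs of constant length $\Delta\le\theta/(20J)$. A pair fires in a given slab with probability $q_{ij}$, independently of other pairs and slabs, and $\sum_jq_{ij}\le1/20$. Take the blocks of a slab to be the connected components of the graph of fired pairs.

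Choose the constant $\zeta$ so that also $\zeta^2\ge e^{-\gamma\Delta}$. Each slab then consists of $\mathcal D_\zeta$, unital channels on the blocks, and $\mathcal D_\zeta$ again. A qubit obtains these two factors from its first and last gates, or from its own noise if it has no gate. The leading factor of a slab supplies the noise after a port operation, and is otherwise absorbed into the blocks.

We have obtained a reservoir with $O(T)$ steps and constant noise, whose wiring is random and independent of the record. Its blocks have unbounded size. Block size was used only in Lemma IV.3 and in computing the coefficients of (1), so it remains to redo these two points.

*Counting.* Suppose that the edge weights of a graph sum to at most $1/e$ at every node, and give a tree the product of its edge weights. Then the trees containing a given node have total weight at most $e$. This follows by induction on depth from $\prod_i(1+ew_i)\le\exp(e\sum_iw_i)$.

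Take one node for each qubit in each step. Join nodes vertically by wires and horizontally by pairs. Give vertical edges weight $4y$, with $y=1/50$, and horizontal edges weight $4q_{ij}$. The weights at a node sum to at most $0.36<1/e$.

Consider a disjoint union of clusters. Add to each cluster the walk from a port used in Lemma IV.3, and add the fired pairs of all blocks that these wires meet. A connected component with $m$ labelled wires has at most $2m$ vertical edges, and contains a port node of age at most $2m$. Choose a spanning tree rooted at that node, and give each node the label of the wire leaving it. The resulting labelled forest determines the original labelling.

There are four labels per node, and at most $k$ port nodes of each age. Distinct horizontal edges fire independently. Writing $w$ for the number of labelled wires, we obtain

$$\mathbb E\sum_{\text{labellings}}y^{4w}\le\prod_{a\ge0}(1+4e\,y^a)^k\le e^{12k}.$$

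By Markov's inequality, with probability at least $1-\varepsilon/8$ there are, at every step, only $O(T/\varepsilon)\,e^{12k}y^{-4W}$ such labellings with $w\le W$. The connected sets explored while listing the clusters are bounded in the same way, using a single tree with at most $2W$ vertical edges. This replaces Lemma IV.3.

*Block sizes.* Applying the tree bound to a spanning tree of the block containing a given node gives $\mathbb E\,4^{|\text{block}|-1}\le e$. With probability at least $1-\varepsilon/8$, all blocks therefore have size $O(\log(nT/\varepsilon))$, and their channels can be computed in polynomial time. Rounding the damping factors between firings to polynomially many bits changes the output negligibly.

The algorithm samples the firings, aborts if any of these bounds fails, and otherwise runs the procedure of Theorem V.2 with error $\varepsilon/2$. ∎
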